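\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\allowdisplaybreaks

\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\Quo}{\mathrm{Quo}}

\begin{document}

\title{Optimal Storage for Private Information Retrieval \\ with Many Separately Encoded Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study single-round private information retrieval from $N$ non-colluding databases, each of which holds a fraction $\mu$ of a library of $M$ messages. Storage and retrieval may be arbitrary and nonlinear, provided that the library is encoded in $J$ separate groups of equal size. The case $J=M$ is non-mixing storage. For every $N\geq 3$ and every $\mu\in[\frac{1}{N-1},1]$, we determine the limit of the optimal download cost as $J\to\infty$, uniformly in the group size. The limit equals $\frac{N\mu}{N\mu-1}$ when $N\mu$ times the identity is a sum of $N$ orthogonal projections, and it is affine on each gap between such values. For $N\geq4$ it has infinitely many corner points. Linear codes attain it. Our main contribution is the converse for nonlinear codes inside the gaps, which we derive from an inequality valid in arbitrary lattices. For completely unrestricted storage, we prove the same limit as $M\to\infty$ on the first and last segments of the curve. For three databases, these segments are the whole curve.
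\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{Chor}, a user fetches one of $M$ messages from $N$ databases, and no single database may learn which one. When every database has a full copy of the library, Sun and Jafar showed that the least download per message symbol is $1+\frac1N+\cdots+\frac{1}{N^{M-1}}$ \cite{SunJafar}.

Full replication is expensive, and several works ask what is lost when each database holds only a fraction $\mu$ of the library. The answer is known for particular forms of storage: \cite{Chan} treats a class of linear schemes, \cite{Coded} treats MDS codes, \cite{Kumar} finds other linear codes that match MDS codes, and \cite{Attia} treats uncoded placement.

Our starting point is the hybrid scheme of Banawan, Arasli and Ulukus \cite{Hybrid}. It encodes each message separately and achieves
\begin{align}\label{curve}
D=1+\frac{1}{N\mu}+\cdots+\frac{1}{(N\mu)^{M-1}}
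\end{align}
whenever $N\mu=t/K$ with $K\leq t\leq N$. That work poses the problem of finding the optimal tradeoff, and asks whether \eqref{curve} can be reached for all $\mu$. The closest converse results are \cite{Tian} and \cite{Guo}, which allow arbitrary storage: \cite{Tian} bounds the two ends of the tradeoff, and \cite{Guo} gives a regime-wise factor-two approximation together with further bounds and codes. For finite $M$, encoding messages jointly can help \cite{SunTian,Guo,Xu}. Nonlinear codes can also help: they beat linear codes already for $N=M=2$ \cite{Multiround,TianSunChen}.

In this paper, we allow any storage code that treats the library as $J$ separate groups, and any single-round retrieval scheme. We find the optimal tradeoff in the limit $J\to\infty$ for all $N\geq3$ and all $\mu$ for which it is finite. It is governed by the set $\Sigma_N$ of scalars that are sums of $N$ orthogonal projections \cite{KRS}. On $\Sigma_N$, the limit of \eqref{curve} is optimal. In each gap of $\Sigma_N$, memory sharing between the two endpoints is optimal. For codes that may mix the entire library, we prove the same statement on the two outermost gaps, which settles $N=3$ as $M\to\infty$.

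The difficulty lies in the gaps. For linear codes, they reflect the fact that large subspaces must intersect. Correlated random variables, however, need not have any common part \cite{GK}. We show that when there are many groups, the information carried by the answers becomes a \emph{supermodular} function on a lattice of observations, while the stored information is \emph{submodular}. We then show that the gaps persist for any such pair of functions on any lattice.

Several ideas are borrowed. The lattice argument uses the Coxeter transformation of \cite{BGP}. Its combination of splitting and convexity is modeled on arguments for vector spaces in \cite{BCCT,Schofield}. We cut the storage into layers in the manner of the Harder--Narasimhan filtration \cite{HN}, using the information-theoretic form of Brascamp--Lieb inequalities and its tensorization \cite{LCCV}. The achievable scheme combines known results from \cite{KRS,KRS2,GGOW} with standard additive queries.

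\section{System Model}
The library $\cW=(W_1,\ldots,W_M)$ consists of independent messages, each uniform on $\mathbb{F}_q^L$. The field size is part of the design, entropies are in $q$-ary units, and all alphabets are finite. Database $n$ holds a function $Z_n$ of $\cW$ with
\begin{align}
H(Z_n)\leq\mu ML.
\end{align}
Let $M=JG$, and divide the library into groups $X^1,\ldots,X^J$ of $G$ messages each. The storage is \emph{$J$-separable} if
\begin{align}
Z_n=(Z_n^1,\ldots,Z_n^J),\qquad Z_n^j=f_{n,j}(X^j),
\end{align}
for arbitrary functions $f_{n,j}$. Thus $J=M$ is non-mixing storage, and $J=1$ is no restriction at all.

To fetch $W_\theta$, the user draws queries $Q=(Q_1,\ldots,Q_N)$ independently of $\cW$. Privacy means that the law of each $Q_n$ does not depend on $\theta$. Database $n$ returns a fixed function $A_n$ of $(Q_n,Z_n)$, which may combine all the groups. With $A=(A_1,\ldots,A_N)$, reliability means that $H(W_\theta|Q,A)=o(L)$ as $L\to\infty$. The normalized download cost is
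\begin{align}
D=\frac1L\sum_{n=1}^N H(A_n|Q_n).
\end{align}
Conditioning on the queries only strengthens our converses, and our scheme has fixed-length answers and no error. We write $D^*_{M,J}(\mu)$ for the infimum of the achievable costs under $J$-separable storage.

Let $Z_{-n}$ be the contents of all databases except the $n$th. Reliability and privacy bound $H(W_m|Z_{-n},W_{1:m-1})$ by $I(W_m;A_n|Q_n,Z_{-n},W_{1:m-1})+o(L)$. Summing over $m$ gives the bound of \cite{Tian},
\begin{align}\label{cut}
H(\cW|Z_{-n})\leq H(A_n|Q_n)+o(L).
\end{align}
Hence the cost grows linearly in $M$ when $\mu<\frac{1}{N-1}$. We therefore take $N\geq3$ and assume that the \emph{storage overhead} $s=N\mu$ lies in $[\frac{N}{N-1},N]$.

\section{Motivating Example}
Take $N=4$, $\mu=\frac{7}{10}$ and non-mixing storage, and let $M\to\infty$. The overhead is $s=2.8$. The scheme of \cite{Hybrid} shares memory between $s=2$ and $s=3$, at cost $1.6$. The curve \eqref{curve} tends to $\frac{14}{9}=1.555\ldots$ We show that the optimum is neither of these. It is $\frac{39}{25}=1.56$, and it is reached by sharing memory between triple replication and an array code of overhead $\frac83$.

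The number $\frac83$ has a simple meaning for linear schemes. Suppose that the interference spans a space of dimension $\delta_0$, and that the $n$th answer contributes a subspace of dimension $\delta_n$. The dimensions of the four triple intersections add up to at least $3\sum_n\delta_n-8\delta_0$. So if the answers are more redundant than $\frac83$, then three databases hold a common symbol, and that part of the storage already has overhead $3$. Nothing between $\frac83$ and $3$ is of any use.

Two obstacles remain. Nonlinear answers have no intersections to count. In addition, $(\frac83,3)$ is only one of infinitely many gaps. For $N=4$, the corner points are
\begin{align*}
s=\tfrac43,\tfrac32,\tfrac85,\tfrac53,\ldots\to2
\quad\text{and}\quad
s=4,3,\tfrac83,\tfrac52,\tfrac{12}{5},\ldots\to2,
\end{align*}
and the later gaps call for nested sums and intersections of growing depth.

\section{Main Results}
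For $N\geq4$, define
\begin{align}\label{recursion}
a_0=0,\qquad a_1=1,\qquad a_{i+2}=\frac{N-a_i}{N-1-a_i}.
\end{align}
This sequence increases to $a_\infty=\frac12(N-\sqrt{N^2-4N})$. Put
\begin{align}
\Sigma_N=\{a_i,\,N-a_i: i\geq0\}\cup[a_\infty,N-a_\infty],
\end{align}
and $\Sigma_3=\{0,1,\frac32,2,3\}$. By \cite{KRS}, $\Sigma_N$ is the set of $\sigma$ for which $\sigma I$ is a sum of $N$ orthogonal projections on some Hilbert space. A \emph{gap} is a connected component $(\sigma_-,\sigma_+)$ of $[\frac{N}{N-1},N]\setminus\Sigma_N$.

Let $\psi(s)=\frac{s}{s-1}$. Define $\Psi_N(s)=\psi(s)$ for $s\in\Sigma_N$. On a gap, let $\Psi_N$ be the chord of $\psi$,
\begin{align}\label{chord}
\Psi_N(s)=1+\frac{\sigma_-+\sigma_+-1-s}{(\sigma_--1)(\sigma_+-1)}.
\end{align}

\begin{theorem}\label{thm1}
Let $N\geq3$ and $\frac{1}{N-1}\leq\mu\leq1$. Non-mixing linear schemes give $D^*_{M,J}(\mu)\leq\Psi_N(N\mu)$ for all $M$ and $J$, and
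\begin{align}
\lim_{J\to\infty}\ \inf_{G\geq1}\ D^*_{JG,J}(\mu)=\Psi_N(N\mu).
\end{align}
In particular, $D^*_{M,M}(\mu)\to\Psi_N(N\mu)$ as $M\to\infty$.
\end{theorem}

\begin{theorem}\label{thm2}
Let $N\geq3$, and let $N\mu$ lie in $[\frac{N}{N-1},\frac{N-1}{N-2}]$ or in $[N-1,N]$. With unrestricted storage,
\begin{align}
\lim_{M\to\infty}D^*_{M,1}(\mu)=\Psi_N(N\mu).
\end{align}
For $N=3$, this covers every $\mu\in[\frac12,1]$, and the limit is $\max\{6-6\mu,\ 3-\frac32\mu\}$.
\end{theorem}

Section~\ref{sec:scheme} proves achievability. Sections~\ref{sec:lattice} and \ref{sec:converse} prove the converse of Theorem~\ref{thm1} for $N\geq4$. Section~\ref{sec:joint} proves the converse of Theorem~\ref{thm2}, which contains the case $N=3$ of Theorem~\ref{thm1}.

\begin{remark}
Inside a gap, $\Psi_N>\psi$, while \eqref{curve} is below $\psi$. Hence, for each $N\mu$ in a gap and all large $M$, no non-mixing code attains \eqref{curve}. On the two gaps of Theorem~\ref{thm2}, no code of any kind does.
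\end{remark}

\begin{remark}
The corner points of \cite{Hybrid} with $K<t$ are asymptotically optimal among non-mixing codes. For $N=3$, the whole scheme of \cite{Hybrid} is asymptotically optimal among all codes. For $N\geq4$, the curve $\Psi_N$ has infinitely many corners, so it is not the convex hull of any finite set of points.
\end{remark}

\begin{remark}
Our results are asymptotic, and we obtain no rate of convergence in Theorem~\ref{thm1}. For $N\geq4$ and codes that mix a constant fraction of the library, we prove a converse only on the two segments of Theorem~\ref{thm2}.
\end{remark}

\section{Achievable Scheme}\label{sec:scheme}
By memory sharing and continuity, it suffices to achieve the cost $\psi(\sigma)$ at each rational overhead $\sigma\in\Sigma_N$ with $\sigma>1$. We use two known facts.
\begin{enumerate}
\item For rational $\sigma\in\Sigma_N$, there are orthogonal projections $P_1,\ldots,P_N$ on some $\mathbb{C}^d$ with $\sum_nP_n=\sigma I$ \cite{KRS,KRS2}.
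\item Let $S_i$ be complex square matrices such that $\dim\sum_iS_iV\geq\dim V$ for every subspace $V$. Then $\sum_iS_i\otimes B_i$ is invertible for some square matrices $B_i$ of a common size $p$; see \cite{GGOW} and the references therein.
\end{enumerate}

Write $P_n=\mathbf{G}_n^*\mathbf{G}_n$, where $\mathbf{G}_n$ has orthonormal rows. Stack the $\mathbf{G}_n$ into a $\sigma d\times d$ matrix $\mathbf{G}$, and let $e=(\sigma-1)d$. Let $\mathbf{H}=[\mathbf{H}_1\cdots\mathbf{H}_N]$ have $e$ orthonormal rows with $\mathbf{H}\mathbf{G}=0$. Then $\mathbf{H}^*\mathbf{H}=I-\mathbf{G}\mathbf{G}^*/\sigma$, so $\mathbf{H}_n^*\mathbf{H}_n=(1-1/\sigma)I$. The matrices $T_n=\mathbf{H}_n\mathbf{G}_n$ therefore satisfy
\begin{align}
\sum_nT_n^*T_n=(\sigma-1)I,\qquad\sum_nT_nT_n^*=I.
\end{align}

Let $S_i$ range over the products $T_n\otimes E$, where $E$ is a $d\times e$ matrix unit. Then $\sum S_i^*S_i=\sum S_iS_i^*=eI$. If $\Pi$ and $\Pi'$ project onto $V$ and $\sum S_iV$, then
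\begin{align*}
e\dim V=\sum_i\mathrm{tr}(\Pi'S_i\Pi S_i^*)\leq e\,\mathrm{tr}\,\Pi'.
\end{align*}
The second fact now gives $ep\times dp$ matrices $\Phi_n$ such that $\mathbf{W}\mapsto\sum_nT_n\mathbf{W}\Phi_n$ is injective on $d\times ep$ matrices.

It follows that the map
\begin{align}\label{decode}
(\mathbf{F},\mathbf{W})\mapsto\big(\mathbf{G}_n(\mathbf{F}+\mathbf{W}\Phi_n)\big)_{n\in[N]},
\end{align}
where $\mathbf{F}$ is $d\times dp$, is injective: applying $\mathbf{H}$ determines $\mathbf{W}$, and then $\mathbf{G}\mathbf{F}$ determines $\mathbf{F}$. Both sides of \eqref{decode} have dimension $\sigma d^2p$. Its determinant is thus a nonzero integer polynomial in the entries of the $\mathbf{G}_n$ and $\Phi_n$. For a large prime $q$, we can choose these entries in $\mathbb{F}_q$ so that \eqref{decode} is invertible.

\subsubsection{Storage Phase}
Each message is a $d\times ep$ matrix $\mathbf{W}_m$, and database $n$ stores $\mathbf{G}_n\mathbf{W}_m$ for all $m$. The overhead is $\sigma$. Using the $N$ cyclic shifts of the databases on $N$ parts of each message equalizes the loads.

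\subsubsection{Retrieval Phase}
The user draws independent uniform $ep\times dp$ matrices $\mathbf{R}_m$. Database $n$ receives $\mathbf{R}_m$ for $m\neq\theta$ and $\mathbf{R}_\theta+\Phi_n$ in position $\theta$. This query is uniform for every $\theta$. The database multiplies each stored matrix by the corresponding query and returns the sum $\mathbf{G}_n(\mathbf{F}+\mathbf{W}_\theta\Phi_n)$, where $\mathbf{F}=\sum_m\mathbf{W}_m\mathbf{R}_m$. The user inverts \eqref{decode}. The cost is $\sigma d^2p/(dep)=\psi(\sigma)$.

\section{Gaps in Arbitrary Lattices}\label{sec:lattice}
Let $N\geq4$, and let $\mathcal{L}$ be any lattice, not necessarily modular. Let $\eta,\delta:\mathcal{L}\to\mathbb{R}$ be bounded and nondecreasing. We assume that $\eta$ is submodular, i.e., $\eta(x\vee y)+\eta(x\wedge y)\leq\eta(x)+\eta(y)$, and that $\delta$ is supermodular, i.e., it satisfies the reverse inequality. Later, $\eta$ will measure storage and $\delta$ will measure answers.

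A \emph{system} is a tuple $V=(o,t;z_1,\ldots,z_N)$ with $o\leq z_n\leq t$. Each $u$ with $o\leq u\leq t$ splits $V$ into a subsystem and a quotient,
\begin{align}
V_u=(o,u;(z_n\wedge u)_n),\qquad V^u=(u,t;(z_n\vee u)_n).
\end{align}
A \emph{weight} is a vector $\gamma=(\gamma_0;\gamma_1,\ldots,\gamma_N)\in\mathbb{R}\times\mathbb{R}_{\geq0}^N$. For $f\in\{\eta,\delta\}$, put
\begin{align*}
f_\gamma(V)=\sum_{n=1}^N\gamma_n\big(f(z_n)-f(o)\big)-\gamma_0\big(f(t)-f(o)\big).
\end{align*}
Supermodularity gives
\begin{align}\label{split}
\delta_\gamma(V)\leq\delta_\gamma(V_u)+\delta_\gamma(V^u).
\end{align}

For weights $g,\gamma$ and a finite set $\Gamma$ of weights, we define two properties. Each says that for every $(\mathcal{L},\eta,\delta)$, every system $V$ and every $\epsilon>0$, there is a $u$ as follows.
\begin{itemize}
\item $\Sub(g,\Gamma)$: $\delta_g(V_u)\geq\delta_g(V)-\epsilon$, and $\eta_\gamma(V_u)\geq-\epsilon$ for all $\gamma\in\Gamma$.
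\item $\Quo(\Gamma,\gamma)$: $\eta_\gamma(V^u)\leq\eta_\gamma(V)+\epsilon$, and $\delta_g(V^u)\leq\epsilon$ for all $g\in\Gamma$.
\end{itemize}
These are dual. Let $\gamma^*=(\sum_{n\geq1}\gamma_n-\gamma_0;\gamma_1,\ldots,\gamma_N)$. Reverse the order of $\mathcal{L}$ and replace $(\eta,\delta)$ by $(-\delta,-\eta)$. This exchanges subsystems with quotients, and turns $\eta_\gamma,\delta_\gamma$ into $-\delta_{\gamma^*},-\eta_{\gamma^*}$. Hence $\Sub(g,\Gamma)$ is equivalent to $\Quo(\Gamma^*,g^*)$.

\begin{lemma}\label{lem:convex}
$\Sub(g,\{\gamma\})$ and $\Quo(\{g\},\gamma)$ are equivalent. Write $g\rhd\gamma$ when they hold. With either side fixed, the relation $\rhd$ is preserved by nonnegative linear combinations on the other side. Moreover, $g\rhd\gamma$ implies $\gamma^*\rhd g^*$.
\end{lemma}

\begin{IEEEproof}
Suppose that $\Quo(\{g\},\gamma)$ holds for each $\gamma\in\Gamma$. We prove $\Sub(g,\Gamma)$. If $\eta_\gamma(V)<-\epsilon$ for some $\gamma\in\Gamma$, apply $\Quo(\{g\},\gamma)$ with a tolerance $\epsilon'\leq\epsilon/2$. The resulting $u$ has $\eta_\gamma(V^u)<-\epsilon/2$, so
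\begin{align}
|\gamma_0|\big(\eta(t)-\eta(u)\big)>\epsilon/2.
\end{align}
By \eqref{split}, $\delta_g(V_u)\geq\delta_g(V)-\epsilon'$. Replace $V$ by $V_u$ and repeat, noting that $(V_u)_{u'}=V_{u'}$. Since $\eta$ is bounded, the process stops after a number of steps bounded independently of $\epsilon'$. A small $\epsilon'$ gives $\Sub(g,\Gamma)$.

By duality, if $\Sub(g,\{\gamma\})$ holds for each $g\in\Gamma$, then $\Quo(\Gamma,\gamma)$ holds. Singletons $\Gamma$ give the equivalence. General $\Gamma$ give the statement on combinations, because $f_\gamma$ is linear in $\gamma$. The last statement is duality.
\end{IEEEproof}

\begin{proposition}\label{prop:lattice}
For every gap, $(\sigma_-;\one)\rhd(\sigma_+;\one)$, where $\one$ is the all-ones vector.
\end{proposition}

\begin{IEEEproof}
For $T\subseteq[N]$, let $\one_T$ be its indicator vector and let $e^T=(|T|-1;\one_T)$. Define the linear map
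\begin{align*}
C\omega=(\rho;\rho-\omega_1,\ldots,\rho-\omega_N),\qquad\rho=\sum_{n\geq1}\omega_n-\omega_0.
\end{align*}
Then $Ce^T=(1;\one_{T^c})$. Let $\cK$ be the convex cone generated by the $e^T$ with $|T|\leq N-2$. For such $T$, the vector $Ce^T$ is the sum of one $e^{\{i,j\}}$ and some $e^{\{l\}}$. Thus $C\cK\subseteq\cK$, and all vectors below are weights. Put
\begin{align}
\cK_T=\Big\{\omega\in\cK:\ \omega_0=\sum_{n\in T}\omega_n\Big\}.
\end{align}
We prove by induction on $k\geq0$ that, for all $|T|\leq N-2$ and $\omega\in\cK_T$,
\begin{align*}
(\mathrm{S}_k)\ \ C^ke^T\rhd C^k\omega,\qquad
(\mathrm{Q}_k)\ \ C^k\omega\rhd C^{k+1}e^T.
\end{align*}

\emph{The case $k=0$.} Let $T\subseteq[N]$ be arbitrary, and let $\omega$ be any weight with $\omega_0=\sum_T\omega_n$. Take $u=t\wedge\bigwedge_{n\in T}z_n$. Supermodularity gives $\delta_{e^T}(V)\leq\delta(u)-\delta(o)=\delta_{e^T}(V_u)$. Since $z_n\wedge u=u$ on $T$, we also have $\eta_\omega(V_u)\geq0$. So $e^T\rhd\omega$, which includes $(\mathrm{S}_0)$. The same fact for $T^c$ gives $e^{T^c}\rhd\omega^*$. Its dual is $(\mathrm{Q}_0)$.

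\emph{The case $k\geq1$ and $|T|=N-2$.} Here $Ce^T=e^{T^c}$ and $C\omega\in\cK_{T^c}$. Both claims are the claims at level $k-1$ for the two-element set $T^c$.

\emph{The case $k\geq1$ and $|T|\leq N-3$.} For $\omega\in\cK_T$ we have $\rho=\sum_{j\in T^c}\omega_j$, and a comparison of coordinates gives
\begin{align}
C\omega=\sum_{j\in T^c}\omega_j\,Ce^{T\cup\{j\}}+\sum_{i\in T}(\rho-\omega_i)\,e^{\{i\}}.
\end{align}
The coefficients are nonnegative because $\omega,C\omega\in\cK$. By Lemma~\ref{lem:convex}, it suffices to prove both claims with $C^k\omega$ replaced by $C^ke^{T\cup\{j\}}$ for $j\in T^c$, and by $C^{k-1}e^{\{i\}}$ for $i\in T$. We use the memberships
\begin{align}\label{member}
Ce^T\in\cK_{T\cup\{j\}},\qquad C^2e^T\in\cK_{\{i\}}.
\end{align}
With \eqref{member}, the statements $(\mathrm{Q}_{k-1})$ and $(\mathrm{Q}_{k-2})$ give, respectively,
\begin{align*}
C^ke^T\rhd C^ke^{T\cup\{j\}},\qquad C^ke^T\rhd C^{k-1}e^{\{i\}}.
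\end{align*}
For $k=1$, the second relation holds directly with $u=t$, since $e^{\{i\}}$ has zeroth coordinate $0$. This proves $(\mathrm{S}_k)$ for all $T$. With \eqref{member} again, $(\mathrm{S}_k)$ and $(\mathrm{S}_{k-1})$ give, respectively,
\begin{align*}
C^ke^{T\cup\{j\}}\rhd C^{k+1}e^T,\qquad C^{k-1}e^{\{i\}}\rhd C^{k+1}e^T.
\end{align*}
This proves $(\mathrm{Q}_k)$ and completes the induction.

Now take $T=\emptyset$ and $\omega=(0;\one)=\sum_ne^{\{n\}}$. Since $Ce^\emptyset=(1;\one)$, the statements $(\mathrm{Q}_k)$ and $(\mathrm{S}_{k+1})$ read
\begin{align*}
C^k(0;\one)\rhd C^k(1;\one),\qquad C^k(1;\one)\rhd C^{k+1}(0;\one).
\end{align*}
By \eqref{recursion}, $C(a_i;\one)$ is a positive multiple of $(a_{i+2};\one)$. Hence $(a_i;\one)\rhd(a_{i+1};\one)$ for all $i$. Duality gives $(N-a_{i+1};\one)\rhd(N-a_i;\one)$.
\end{IEEEproof}

\section{Converse for Separable Storage}\label{sec:converse}
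Fix $N\geq4$ and $\mu$. Take a sequence of schemes, indexed by $\nu$, with $J\to\infty$, with $\max_\theta H(W_\theta|Q,A)/L\to0$, and with cost at most $D$. The group size $G$ may vary arbitrarily. We must show that $D\geq\Psi_N(N\mu)$. All limits $\lim_\nu$ are taken along a fixed nonprincipal ultrafilter, so every bounded sequence has one.

\subsection{Observations and Residual Entropy}
An \emph{observation} $u$ specifies, for each $\nu$ and $j$, a channel with input $X^j$ and output $u^j$. Examples are $X$ itself and the stored contents $Z_n$. We say that $u'$ \emph{refines} $u$ if $u$ can be obtained by processing $u'$. Let
\begin{align}
\ell(u)=\lim_\nu\frac{1}{ML}\sum_jH(X^j|u^j).
\end{align}

Let $\bu=(u_1,\ldots,u_r)$ be a list of observations. Choose $r$ distinct groups uniformly at random. Reveal their indices, reveal the $i$th of them only through $u_i$, and reveal all other groups completely. Call this side information $\Xi$. With $\theta$ uniform and independent, put
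\begin{align*}
F(\bu)=\tfrac1LH(A|\theta,Q,\Xi),\qquad F_n(\bu)=\tfrac1LH(A_n|Q_n,\Xi).
\end{align*}
These lie in $[0,D]$ and do not depend on the order of the list. They do not decrease when an entry is appended, and do not increase when an entry is refined. Entries equal to $X$ can be deleted.

The list $\bu$ also defines a new observation $y_\bu$. On input $X^j$, sample all other groups afresh, form the side information for $\bu$ on those groups, and output it together with $(\theta,Q,A)$. Since the groups are independent,
\begin{align}\label{increment}
F(\bu,v)-F(\bu)=\frac{1}{JL}\sum_jI(X^j;y_\bu^j|v^j),
\end{align}
where $y_\bu^j$ and $v^j$ are conditionally independent given $X^j$. Extending $\bu$ degrades $y_\bu$. So the increment \eqref{increment} does not increase, which means that $F$ is submodular.

Write $u^{\times k}$ for $k$ entries equal to $u$, and define
\begin{align}
h(u_1,\ldots,u_r)=\lim_{k\to\infty}\lim_\nu F(u_1^{\times k},\ldots,u_r^{\times k}).
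\end{align}
Define $h_n$ from $F_n$ in the same way. The outer limits are monotone, and $h$ is submodular. If $u'$ refines $u$, then $F(u^{\times k},u'^{\times k},\ldots)$ lies between $F(u^{\times k},\ldots)$ and $F(u^{\times2k},\ldots)$. Therefore
\begin{align}\label{absorb}
h(u,u',\ldots)=h(u,\ldots),
\end{align}
and likewise for $h_n$.

Write $u\vee Z_n$ for the observation that outputs both $u^j$ and $Z_n^j$. Call $u$ \emph{$\lambda$-bounded} if, for all $\nu$ and $j$ and every $v$ jointly distributed with $(X^j,u^j)$,
\begin{align}\label{bounded}
\sum_nI(Z_n^j;v|u^j)\leq\lambda\,I(X^j;v|u^j).
\end{align}

\begin{lemma}\label{lem:basic}
Let $w$ refine $u$. Then
\begin{align}
\sum_nh_n(u)&\geq h(u)+\ell(u),\label{pir}\\
h_n(u)-h_n(w)&\leq h(u)-h(u\vee Z_n,w).\label{server}
\end{align}
If $u$ is $\lambda$-bounded, then also
\begin{align}\label{layer}
\sum_n\big[h(u)-h(u\vee Z_n,w)\big]\leq\lambda\big[h(u)-h(w)\big].
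\end{align}
\end{lemma}

\begin{IEEEproof}
For \eqref{pir}, form $\Xi$ for the list $u^{\times(k+1)}$, but let the first chosen group $X^{j_0}$ be the one that contains $W_\theta$. The chosen groups are still uniform. By privacy,
\begin{align*}
&L\sum_nF_n(u^{\times(k+1)})\geq H(A|\theta,Q,\Xi)\\
&\qquad=I(A;X^{j_0}|\theta,Q,\Xi)+H(A|\theta,Q,\Xi,X^{j_0}).
\end{align*}
By reliability and subadditivity within a group, the first term is at least $\frac1M\sum_jH(X^j|u^j)-o(L)$. The second term is $LF(u^{\times k})$ conditioned on the event that the group of $W_\theta$ is not chosen. That event has probability $1-k/J\to1$. Taking limits gives \eqref{pir}.

Next form $\Xi$ for $(u^{\times k},w^{\times k})$, with $\theta$ independent. Let $S$ be the set of groups seen through $u$, and let $Y=(\theta,Q,A)$. As $A_n$ depends on $X^S$ only through $Z_n^S$,
\begin{align*}
I(A_n;X^S|Q_n,\Xi)=I(A_n;Z_n^S|Q_n,\Xi)\leq I(Y;Z_n^S|\Xi).
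\end{align*}
After division by $L$, the two sides tend to those of \eqref{server}, by \eqref{absorb}.

Finally, for $j\in S$ let $v_j$ consist of $Y$, $\Xi$ and the groups of $S$ that precede $j$. Independence and the chain rule give
\begin{align*}
I(Y;Z_n^S|\Xi)&\leq\sum_{j\in S}I(Z_n^j;v_j|u^j),\\
I(Y;X^S|\Xi)&=\sum_{j\in S}I(X^j;v_j|u^j)
\end{align*}
for each choice of the groups. Applying \eqref{bounded} gives \eqref{layer}.
\end{IEEEproof}

\subsection{Improving the Bound Inside a Gap}
The next proposition is the heart of the converse. It lowers the constant in \eqref{layer} to the bottom of the gap.

\begin{proposition}\label{prop:gap}
Let $(\sigma_-,\sigma_+)$ be a gap, and let $U$ be $\lambda$-bounded with $\lambda<\sigma_+$. There is an observation $U'$ whose output contains $U$, with $\ell(U')=\ell(U)$, such that for every $w$ refining $U'$,
\begin{align}\label{gaplayer}
\sum_n\big[h(U')-h(U'\vee Z_n,w)\big]\leq\sigma_-\big[h(U')-h(w)\big].
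\end{align}
\end{proposition}

\begin{IEEEproof}
Let $\mathcal{O}$ be the class of observations given by channels with input $(X^j,U^j)$ whose output contains $U^j$. We append $U^j$ to an output whenever needed. For $v,v'\in\mathcal{O}$, let $v\vee v'$ output both, generated independently given $(X^j,U^j)$. Put
\begin{align}
\eta(v)=\lim_\nu\frac{1}{ML}\sum_jI(X^j;v^j|U^j),
\end{align}
and $\eta(v|v')=\eta(v\vee v')-\eta(v')$. By conditional independence, $\eta$ is monotone and submodular with respect to $\vee$. Hence $\eta(v|v'')\leq\eta(v|v')+\eta(v'|v'')$. Write $v\preceq v'$ if $\eta(v|v')=0$. This relation is transitive. Call $v$ \emph{sharp} if $v\preceq v$, i.e., if a second sample adds nothing.

We use the following diagonal principle. Suppose we are given $x_1,x_2,\ldots\in\mathcal{O}$ and countably many bounded quantities $\phi_\nu(x)$, each depending only on the $\nu$th stage of $x$. Then there is an $x\in\mathcal{O}$ such that each $\lim_\nu\phi_\nu(x)$ lies between the lower and upper limits in $k$ of $\lim_\nu\phi_\nu(x_k)$. Indeed, at stage $\nu$ use $x_k$, where $k\leq\nu$ is the largest index for which the first $k$ quantities at $x_k$ are within $1/k$ of their limits. This index tends to infinity along the ultrafilter. Since $h$ is an increasing limit, for any fixed $w$ we can arrange that
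\begin{align}\label{lsc}
h(x,w)\leq\limsup_kh(x_k,w).
\end{align}

\emph{Step 1: the lattice.} Let $\mathcal{L}$ consist of the sharp observations, with $z$ and $z'$ identified when $z\preceq z'\preceq z$. Joins are given by $\vee$. To obtain meets, consider all $v\in\mathcal{O}$ with $v\preceq z$ and $v\preceq z'$. This class is closed under $\vee$. By the diagonal principle, it contains an element $x$ that maximizes $\eta$. Then $v\preceq x$ for every $v$ in the class, including $v=x$. So $x$ is sharp and is the meet $z\wedge z'$. The function $\eta$ is nondecreasing on $\mathcal{L}$. It is submodular because $\eta(z|z')\leq\eta(z|z\wedge z')$.

\emph{Step 2: a common observation.} Fix any observation $w$. We claim that for all $v,v'\in\mathcal{O}$ there is an $x\in\mathcal{O}$ with
\begin{align}\label{common}
x\preceq v,\qquad x\preceq v',\qquad h(x,w)\leq h(v,v',w).
\end{align}
Let $\bu=(v^{\times k},v'^{\times k},w^{\times k})$, and let $x_k$ consist of $r=\lceil\sqrt k\rceil G$ conditionally independent samples of $y_\bu$.

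The list $\bu$ already contains $v$ a total of $k$ times, so submodularity gives $F(\bu,v)-F(\bu)\leq D/k$. By \eqref{increment},
\begin{align}
\eta(x_k|v)\leq\frac{rD}{Gk}\leq\frac{2D}{\sqrt k},
\end{align}
and the same holds for $v'$.

A group has entropy $GL$, and successive samples of $y_\bu$ carry nonincreasing information about it. So one more sample after $x_k$ carries at most $GL/r$. By \eqref{increment}, $F(\bu,x_k)-F(\bu)\leq1/\sqrt k$. For $i\leq k$, it follows that
\begin{align*}
F(x_k^{\times i},w^{\times i})\leq F(\bu,x_k^{\times i})\leq F(\bu)+i/\sqrt k.
\end{align*}
Also $\lim_\nu F(\bu)\leq h(v,v',w)$. The diagonal principle, applied to $\eta(\cdot|v)$, $\eta(\cdot|v')$ and the left side for each $i$, gives \eqref{common}.

\emph{Step 3: a supermodular function.} For $z\in\mathcal{L}$, define
\begin{align}
\delta(z)=-\min\{h(v,w):\ v\in\mathcal{O},\ v\preceq z\}.
\end{align}
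The minimum exists by \eqref{lsc}, and $\delta$ is bounded and nondecreasing. Let $v$ and $v'$ attain it for $z$ and $z'$, and let $x$ be as in \eqref{common}. Then $v\vee v'\preceq z\vee z'$ and $x\preceq z\wedge z'$. Apply the submodularity of $h$ over the base list $(v\vee v',w)$, and use \eqref{absorb}. This gives
\begin{align*}
h(v\vee v',w)+h(v,v',w)\leq h(v,w)+h(v',w).
\end{align*}
Together with \eqref{common}, this shows that $\delta$ is supermodular.

\emph{Step 4: applying Proposition~\ref{prop:lattice}.} Let $V$ be the system with $o=U$, $t=U\vee X$ and $z_n=U\vee Z_n$, and let $g=(\sigma_-;\one)$. For every $u\in\mathcal{L}$, submodularity and \eqref{bounded} give
\begin{align*}
\sum_n\eta(z_n\wedge u)\leq\lim_\nu\frac{1}{ML}\sum_{n,j}I(Z_n^j;u^j|U^j)\leq\lambda\,\eta(u).
\end{align*}
Hence the element $u_k$ provided by $\Sub(g,\{(\sigma_+;\one)\})$ with $\epsilon=1/k$ satisfies
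\begin{align*}
\eta(u_k)\leq\frac{1}{k(\sigma_+-\lambda)},\qquad
\delta_g(V)\leq N\big(\delta(u_k)-\delta(o)\big)+\frac1k.
\end{align*}
Choose $v_k\preceq u_k$ attaining $\delta(u_k)$, and diagonalize. The result $v$ has $\eta(v)=0$, so $v\preceq o$. By \eqref{lsc}, $\delta(o)\geq\liminf_k\delta(u_k)$. We conclude that $\delta_g(V)\leq0$, that is,
\begin{align}\label{deltagap}
\sum_n\big[\delta(z_n)-\delta(o)\big]\leq\sigma_-\big[\delta(t)-\delta(o)\big].
\end{align}

\emph{Step 5: the choice of $U'$.} Let $U'$ minimize $h$ among the $v\in\mathcal{O}$ with $\eta(v)=0$. It exists by \eqref{lsc} with $w=X$. It does not depend on $w$, and $\ell(U')=\ell(U)$. If $\eta(v)=0$, then $h(U'\vee v)=h(U')$ by minimality. Submodularity and \eqref{absorb} give
\begin{align*}
h(U',w)-h(U'\vee v,w)\leq h(U')-h(U'\vee v)=0,
\end{align*}
so $h(v,w)\geq h(U',w)$. Thus $\delta(o)=-h(U',w)$, which equals $-h(U')$ when $w$ refines $U'$. Moreover, $\delta(z_n)\geq-h(U'\vee Z_n,w)$ and $\delta(t)=-h(w)$. Substituting into \eqref{deltagap} gives \eqref{gaplayer}.
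\end{IEEEproof}

\subsection{Summing the Layers}
Suppose first that $N\mu$ lies in a gap $(\sigma_-,\sigma_+)$, and fix $0<\tau<\sigma_+-\sigma_-$. Choose levels $N=\lambda_0>\cdots>\lambda_R=1$ such that, for some index $a$,
\begin{align}
\lambda_{a-1}=\sigma_+,\qquad\lambda_a=\sigma_+-\tau,\qquad\lambda_{a+1}=\sigma_-,
\end{align}
and $\lambda_i-\lambda_{i+1}\leq\tau$ for $i\neq a$.

Let $u_0$ be constant, so that it is $N$-bounded. Given $u_i$, choose for each $\nu$ and $j$ a variable $u_{i+1}^j$ that contains $u_i^j$ and maximizes
\begin{align}\label{objective}
\sum_nI(Z_n^j;u_{i+1}^j|u_i^j)-\lambda_{i+1}I(X^j;u_{i+1}^j|u_i^j).
\end{align}
A maximizer exists by the usual cardinality bound, and the maximum is nonnegative. No further variable can increase \eqref{objective}, so $u_{i+1}$ is $\lambda_{i+1}$-bounded. We make one modification. As soon as $u_a$ is built, we replace it by the observation $U'$ of Proposition~\ref{prop:gap}, and we continue from there.

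Let $\kappa_a=\sigma_-$ and $\kappa_i=\lambda_i$ for $i\neq a$. The $\kappa_i$ are nonincreasing, none lies in the gap, and $\lambda_{i+1}\geq\kappa_i-\tau$. Put
\begin{align*}
d_i=\sum_nh_n(u_i),\quad\rho_i=d_i-h(u_i),\quad p_i=\ell(u_i)-\ell(u_{i+1}).
\end{align*}
By \eqref{server}, \eqref{layer} and \eqref{gaplayer}, we have $d_i-d_{i+1}\leq\kappa_i\,[h(u_i)-h(u_{i+1})]$ for $i<R$. Equivalently,
\begin{align}\label{cost}
d_i-d_{i+1}\geq\psi(\kappa_i)\,(\rho_i-\rho_{i+1}).
\end{align}
By \eqref{pir}, $\rho_i\geq\ell(u_i)$. Taking $u=u_R$ and $w=X$ in \eqref{server} and \eqref{layer} gives $\rho_R\leq0$. Hence $\rho_R=\ell(u_R)=0$, and $(p_i)_{i<R}$ is a probability vector. The numbers $\psi(\kappa_i)$ are positive and nondecreasing, so \eqref{cost} and summation by parts give
\begin{align}\label{download}
D\geq d_0\geq\sum_{i<R}\psi(\kappa_i)(\rho_i-\rho_{i+1})\geq\sum_{i<R}p_i\,\psi(\kappa_i).
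\end{align}

For the storage, we add the nonnegative quantities \eqref{objective} over $i$ and $j$. Replacing $u_a$ by $U'$ leaves $\ell$ unchanged and does not reduce the first term of \eqref{objective}. Therefore
\begin{align}\label{storage}
N\mu\geq\sum_{i<R}p_i\lambda_{i+1}\geq\sum_{i<R}p_i\kappa_i-\tau.
\end{align}

Let $\Lambda$ be the decreasing affine function \eqref{chord}, extended to all $s$. Since $\psi$ is convex, $\Lambda\leq\psi$ on $(1,N]$ outside the gap. By \eqref{download} and \eqref{storage}, $D\geq\Lambda(N\mu+\tau)$. Letting $\tau\to0$ gives $D\geq\Psi_N(N\mu)$.

If $N\mu\in\Sigma_N$, we use levels with all spacings at most $\tau$, make no modification, and take for $\Lambda$ the tangent to $\psi$ at $N\mu$. The same argument gives $D\geq\psi(N\mu)$. This proves Theorem~\ref{thm1} for $N\geq4$.

\section{Converse for Unrestricted Storage}\label{sec:joint}
We now prove Theorem~\ref{thm2}. We measure entropies in units of $L$, and we omit the decoding errors, which vanish as $L\to\infty$ for each fixed $M$. Since $\Psi_N\leq N$, we may assume that $D\leq N$.

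\subsection{The High Storage Segment}
We use recursions of the kind introduced in \cite{Tian}, and average them over the messages. Let
\begin{align*}
\alpha_m&=\sum_nH(A_n|Q_n,W_{1:m}),\\
\beta_m&=\sum_n\sum_{i\neq n}H(A_i|Q_i,Z_n,W_{1:m}).
\end{align*}
By privacy, these do not depend on $\theta$. Take $\theta=m$. For every $n$, the entropy $H(A|Q,W_{1:m})$ is at least $H(A_n|Q_n,W_{1:m})+H(A|Q,Z_n,W_{1:m})$. The last term is at least the average of $H(A_i|Q_i,Z_n,W_{1:m})$ over $i\neq n$. Since $W_m$ is decodable,
\begin{align*}
\alpha_{m-1}&\geq1+\frac{\alpha_m}{N}+\frac{\beta_m}{N(N-1)},\\
\beta_{m-1}&\geq\sum_nH(W_m|Z_n,W_{1:m-1})+\frac{\beta_m}{N-1}.
\end{align*}
Average both over $m\in[M]$, and use $\alpha_m\leq D$, $\beta_m\leq ND$ and $H(\cW|Z_n)\geq(1-\mu)M$. This yields
\begin{align}
D\geq\frac{N}{N-1}\Big(1+\frac{1-\mu}{N-2}\Big)-O(1/M),
\end{align}
which is the chord over $[N-1,N]$.

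\subsection{The Low Storage Segment}
Fix $n$, and let $D_n=H(A_n|Q_n)$. For $i\neq n$, let $E_i$ be the contents of all databases except $n$ and $i$. We show that whatever can be decoded without database $n$ is essentially known to every $E_i$.

\begin{lemma}\label{lem:extract}
There is a random variable $Y$ with $I(\cW;Y)\geq M(1-D_n)-o(M)$ and $I(\cW;Y|E_i)=o(M)$ for all $i\neq n$.
\end{lemma}

\begin{IEEEproof}
Fix an integer $K\geq2$, and let $\epsilon=K^{-1/2}$. For $i\neq n$, let $c_i(k)$ be the entropy of $A_i$ given $Q_i$, $E_i$ and $k$ further query-answer pairs of database $i$ with independent queries. It is nonincreasing in $k$, is at most $D$, and does not depend on $\theta$. So there is a $k\leq K^{2K}$ with
\begin{align}\label{regular}
c_i(k)-c_i(k+K^K)\leq D/K^K.
\end{align}
Let $E_i'$ consist of $E_i$ and these $k$ pairs.

Fix $m$. Retrieve $W_m$ independently $R$ times, and let $B_l$ be the answers of all databases except $n$ in the $l$th retrieval. Define
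\begin{align}
\varphi(R)=\min_V\Big\{\frac1R\sum_{l=1}^RH(B_l|V)+\epsilon\,I(\cW;V)\Big\},
\end{align}
where $V$ ranges over all variables that contain the queries of the $R$ retrievals. As $0\leq\varphi\leq D$, there is an $R\in\{1,K,\ldots,K^{K-1}\}$ with $\varphi(KR)-\varphi(R)\leq D/K$.

Let $V=V_m$ be optimal for $KR$ retrievals, whose queries we denote by $\mathbf{Q}$. Then $I(\cW;V)\leq D/\epsilon$. Appending $W_m$ to $V$ cannot help, so the average of $I(B_l;W_m|V)$ over $l$ is at most $\epsilon$. Since $I(W_m;\mathbf{Q},B_l)\geq1-D_n$, we get
\begin{align}\label{useful}
I(W_m;V_m)\geq1-D_n-\epsilon.
\end{align}

Take $E_i'$ independent of $V$ given $\cW$. Split the $KR$ retrievals into $K$ batches, with answers $\mathbf{B}_1,\ldots,\mathbf{B}_K$. Given $(E_i',\mathbf{Q})$, only the answers of database $i$ are unknown. By \eqref{regular}, the sum of the conditional entropies of the batches exceeds their joint conditional entropy by at most $D$. Therefore
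\begin{align}\label{batches}
\sum_{b=1}^KI(\mathbf{B}_b;V|E_i',\mathbf{Q})\leq\frac D\epsilon+D.
\end{align}
As in the copy argument of \cite{ZY}, let $V^{(b)}$ be a fresh sample from the conditional law of $V$ given $(E_i',\mathbf{Q},\mathbf{B}_b)$. Then $H(B_l|V^{(b)})=H(B_l|V)$ for $l$ in batch $b$, and data processing gives
\begin{align*}
I(\cW;V^{(b)})\leq I(\cW;V)-I(\cW;V|E_i')+I(\mathbf{B}_b;V|E_i',\mathbf{Q}).
\end{align*}
Each $V^{(b)}$ is admissible for $\varphi(R)$. Averaging over $b$ and using \eqref{batches}, we obtain
\begin{align*}
I(\cW;V_m|E_i')\leq\frac{\varphi(KR)-\varphi(R)}{\epsilon}+\frac{2D}{\epsilon K}\leq3D\epsilon.
\end{align*}

Let $Y=(V_1,\ldots,V_M)$, with the components independent given $\cW$. The messages are independent, so \eqref{useful} gives $I(\cW;Y)\geq M(1-D_n-\epsilon)$. Also, $I(\cW;Y|E_i)\leq K^{2K}D+3D\epsilon M$. It remains to let $K$ grow slowly with $M$.
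\end{IEEEproof}

The chain rule gives $\sum_{i\neq n}H(Z_i|E_i,Y)\leq H(Z_{-n}|Y)$. By Lemma~\ref{lem:extract}, this implies
\begin{align*}
M(1-D_n)\leq H(Z_{-n})-\sum_{i\neq n}H(Z_i|E_i)+o(M).
\end{align*}
Now $H(Z_i|E_i)\geq H(Z_{-n})-(N-2)\mu M$, and $H(Z_{-n})\geq M-D$ by \eqref{cut}. Hence $1-D_n\leq(N-2)\big((N-1)\mu-1\big)+o(1)$. Summing over $n$ gives
\begin{align}
D\geq N-N(N-2)\big((N-1)\mu-1\big)-o(1),
\end{align}
which is the chord over $[\frac{N}{N-1},\frac{N-1}{N-2}]$. This proves Theorem~\ref{thm2}.

\end{document}
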